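# Optimal Preemptive Priority Lists Are Strongly NP-Hard: Limits and Approximation of Frame-Based Scheduling and Power Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cognitive radio uplink is considered in which $N$ secondary users are served according to a preemptive-resume priority list, with delays given by the M/G/1 priority formula. We determine the complexity of finding the list of least weighted delay at fixed powers. The $c\mu$ rule is optimal if all service times have coefficient of variation one. Any other service law makes the problem NP-hard, even when all users share that law. If the users have different rescalings of such a law, for example deterministic service at unequal rates, the problem is strongly NP-hard. It then has no $2^{o(N)}$-time algorithm under the Exponential Time Hypothesis. These results hold in every range of loads. We also give an approximation scheme that includes power control over finitely many levels. Compared with any frame-based policy whose load is at most $1-\delta$ in every frame, it meets the interference constraint exactly and loses a factor $1+\epsilon$ in the delay constraints and the sum delay. Its running time is a fixed polynomial in the input size, times a factor depending only on $\epsilon$, $\delta$ and the spread of the service times.

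## I. Introduction

Secondary users (SUs) in a cognitive radio network may use a licensed channel provided that they limit their interference to the primary user (PU). When the SUs carry real-time traffic, the base station (BS) must also control each SU's average delay. It does so by choosing who transmits and at what power.

A convenient approach is to fix a priority list and the powers for one busy period at a time. Li and Neely [3] developed this approach for a nonpreemptive queue with a common power, where the best list is found by the $c\mu$ sorting rule [5]. Ewaisha and Tepedelenlioğlu [1], [2] carried it to the cognitive uplink, where service is preemptive and each SU has its own power. Their policy runs a dynamic program over all $2^N$ subsets of SUs, and its optimality guarantee is for light traffic. They also propose a fast alternative based on the $c\mu$ rule, supported by simulations. It remained unknown whether the exponential search is necessary, and what can be guaranteed without it.

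The first question concerns a textbook queue. The delays of preemptive priority lists have a closed form [4], and the optimal *dynamic* preemptive policy is an index rule [6]. Control of queueing networks is known to be intractable [7]. We know of no hardness result for the best *static* list at a single M/G/1 server. The closest results concern deterministic sequencing with nonlinear costs. The authors of [8] give approximation schemes for such costs and for speed scaling. NP-hardness is known for completion time variance [9] and, recently, for airplane refueling [10]. These objectives differ from the priority delay formula.

The contributions of this paper are:

i) strong NP-hardness of the best list for heterogeneous SUs, with an exponential lower bound showing that the $2^N$ search of [1] is optimal up to its base under the Exponential Time Hypothesis (ETH);

ii) a dichotomy over all families of service laws between the $c\mu$ rule and NP-hardness; and

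iii) a joint scheduling and power control policy that is $(1+\epsilon)$-optimal among frame-based policies of load at most $1-\delta$. It is computed in polynomial time when $\epsilon$, $\delta$ and the spread of the service times are fixed.

Section II gives the model. Section III proves the hardness results, Section IV presents the policy, and Section V concludes.

## II. System Model and Problem Statement

### A. Channel and Interference Model

One SU transmits at a time. Each SU has at most $M$ power levels. At a given level $P$, the packets of $\mathrm{SU}_i$ have i.i.d. service times $S_i$, whose law accounts for the fading. While transmitting, $\mathrm{SU}_i$ causes mean interference $P\bar g_i$ at the PU. Define
$$s_i=\mathbb E[S_i],\qquad \theta_i=\frac{\mathbb E[S_i^2]}{2s_i^2}\ge\frac12 .$$
Deterministic service has $\theta_i=1/2$, and $\theta_i=1$ means coefficient of variation one. All input data, including these moments, are rational.

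### B. Queuing Model

Packets arrive at $\mathrm{SU}_i$ at rate $\lambda_i$. Put $\rho_i=\lambda_is_i$ and $r_i=\lambda_i\mathbb E[S_i^2]/2=\theta_i\rho_is_i$. For a priority list $\pi$, let
$$v_j=1-\sum_{l\le j}\rho_{\pi_l},\qquad R_j=\sum_{l\le j}r_{\pi_l}.$$
If the load $\sigma=\sum_i\rho_i$ is below one, the mean delay of the SU in position $j$ is [4]
$$W_{\pi_j}=\frac{s_{\pi_j}}{v_{j-1}}+\frac{R_j}{v_{j-1}v_j}. \tag{1}$$
This is the formula that [1] applies to its slotted system. We assume independent Poisson arrivals, for which it is exact. The average interference is $I=\sum_i\rho_iP_i\bar g_i$.

### C. Frame-Based Policy

A frame is an idle period followed by a busy period. At the start of each frame the BS picks a *decision* $D$, which consists of a list and one power level per SU, with $\sigma(D)<1$.

The mean frame length is proportional to $1/(1-\sigma(D))$. By the renewal-reward theorem, the attainable long-run delays and interference are the mixtures $\sum_Dp_DW_i(D)$ and $\sum_Dp_DI(D)$, where $p$ is a probability vector. The mixture $p$ is realized by drawing $D$ with probability proportional to $p_D(1-\sigma(D))$.

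### D. Problem Statement

Given delay targets $d_i$ and an interference budget $I_{\rm avg}$, the problem of [1] becomes
$$\min_p\ \sum_i\sum_Dp_DW_i(D)\quad\text{s.t.}\quad \sum_Dp_DW_i(D)\le d_i\ \ \forall i,\qquad \sum_Dp_DI(D)\le I_{\rm avg}. \tag{2}$$
The Lyapunov method leads in each frame to minimizing $\sum_iw_iW_i+XI$, where the weights $w_i,X\ge0$ come from virtual queues. With fixed powers $I$ is constant, and we obtain the **list problem**
$$\min_\pi\ \Psi(\pi),\qquad \Psi(\pi)=\sum_iw_iW_i(\pi). \tag{3}$$
An SU's delay depends only on the set of SUs ahead of it. Hence dynamic programming over subsets solves (3) in $O(N2^N)$ steps.

The $c\mu$ rule sorts the SUs by decreasing $w_i/\rho_i$. It can fail with two SUs. For unit deterministic service, $\lambda=(0.1,0.5)$ and $w=(0.1,0.505)$, it gives $\Psi=1.1075$, while the other list gives $1.0875$.

## III. Complexity of the Optimal Policy

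In this section "const" denotes a quantity that does not depend on the order being chosen. Symbols introduced inside a proof are local to it.

### A. Heterogeneous Users

We first study an auxiliary ordering problem. An *item* $(\mu,h,\beta)$, with mass $\mu>0$, is the vector $\mu(1,h,\beta,\beta^2)$. On $\mathbb R^4$ define the antisymmetric bilinear form
$$\omega(a,b)=a_1b_2-a_2b_1+a_3b_4-a_4b_3.$$
On two items it equals
$$\mu\mu'\,[\,h'-h+\beta\beta'(\beta'-\beta)\,]. \tag{4}$$
For an order $\pi$ of a set of items, let $\Omega(\pi)=\sum_{a\text{ before }b}\omega(a,b)$. Reversing the order changes the sign of $\Omega$.

Sums of this kind occur in a formula for symplectic capacity [11], which is NP-hard to compute when the dimension grows [12]. Here the dimension is four and the vectors lie on a fixed cone.

**Lemma 1.** *From a graph $G$ one can construct in polynomial time $O(|V(G)|+|E(G)|)$ items and a number $\nu>0$, all with polynomially bounded numerators and denominators, such that any order with $\Omega(\pi)\ge\max\Omega-\nu$ yields a minimum vertex cover of $G$.*

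*Proof.* Heavy items will form a rigid sequence with one possible swap per vertex. Each edge will be a light item whose best positions exist only after the swap at one of its endpoints.

*Step 1: encoding the edges.* Subdivide each edge of $G$ twice to obtain $G'$, with $n$ vertices and $m$ edges. This raises the vertex cover number by $|E(G)|$, and a minimum cover of $G'$ gives one of $G$ [13]. Number the original vertices first, and give the two new vertices on each edge consecutive numbers. For a new vertex $i$, let $o(i)$ be its original neighbor. With $D=4n^3$, define
$$
\begin{aligned}
&t_i=i, && g_i(u)=0 &&\text{for original } i,\\
&t_i=D+i, && g_i(u)=(t_i-o(i))^2\left[1-(1-u/i)^2\right] &&\text{for new } i.
\end{aligned}
$$
In both cases we can write $g_i(u)=y_iu^2-z_iu$.

For an edge $e=\{o(i),i\}$, put $(x_e,u_e,f_e)=(o(i),i,0)$. For an edge $e=\{i,i+1\}$ between new vertices, put
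$$(x_e,u_e,f_e)=\Big(t_i+\tfrac12,\ \frac1{200m(D+n)^2},\ \tfrac14\Big).$$
Let $F_e(k)=g_k(u_e)-(t_k-x_e)^2+f_e$. We claim that
$$|F_e(k)|\le\frac1{100m}\ \text{ if }k\in e,\qquad F_e(k)\le-1\ \text{ if }k\notin e. \tag{5}$$
For an edge of the first type, $F_e$ vanishes at both endpoints and is at most $-1$ at every other original vertex. At a new vertex $k\ne i$ it is at most $(D+n)^2(1-n^{-2})-D^2\le-1$. For an edge of the second type, $0\le g_k(u_e)\le1/(100m)$ for all $k$. Moreover, $(t_k-x_e)^2$ equals $1/4$ at the endpoints and is at least $9/4$ elsewhere. This proves (5).

*Step 2: the heavy items.* We choose a large integer $\Lambda$, polynomial in $n$, and then a small $\nu$ whose reciprocal is an integer polynomial in $n$ and $\Lambda$. The heavy items are:

| item | $\beta$ | $h$ |
|---|---|---|
| $a_i$, $1\le i\le n$ | $1$ | $4t_i+1$ |
| $b_i$, $1\le i\le n$ | $-1$ | $4t_i-1-\nu/(\mu(a_i)\mu(b_i))$ |
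| $c_i$, $2\le i\le n$ | $0$ | $2t_{i-1}+2t_i$ |

For $i\ge2$ put
$$\Delta_i=t_i-t_{i-1},\qquad \tilde y_i=\frac{6(y_i-y_{i-1})}{\Lambda^2},\qquad \tilde z_i=\frac{6(z_i-z_{i-1})}{\Lambda}.$$
The masses are $\mu(a_1)=\mu(b_n)=1$ and
$$\mu(b_{i-1})=\Delta_i+\frac{\tilde z_i-\tilde y_i}2,\qquad \mu(c_i)=\Delta_i-\tilde z_i,\qquad \mu(a_i)=\Delta_i+\frac{\tilde z_i+\tilde y_i}2 .$$
For large $\Lambda$ all of them are at least $1/2$.

Consider the sequence of groups
$$\{a_1,b_1\},\ \{c_2\},\ \{a_2,b_2\},\ \dots,\ \{c_n\},\ \{a_n,b_n\}.$$
By (4), $\omega(a_i,b_i)=-\nu$. Also by (4), $\omega(a,b)\ge1/5$ whenever $a$ is in an earlier group than $b$. Call an order *sorted* if its heavy items respect this sequence of groups. For a sorted order, let $C$ be the set of $i$ for which $a_i$ precedes $b_i$.

Let $Q_i$ be the sum of $a_i$ and all items in earlier groups. In a sorted order, the prefix sums of the heavy items are
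$$Q_i\ \ (i\in C),\qquad Q_i-a_i+b_i\ \ (i\notin C),\qquad Q_i-a_i,\quad Q_i+b_i\ \ (\text{all } i). \tag{6}$$
Since $Q_i-Q_{i-1}=b_{i-1}+c_i+a_i$, we have
$$Q_i-Q_{i-1}=\Big(3\Delta_i,\ \ 6(t_i^2-t_{i-1}^2)+O\big(\mathrm{poly}(n)/\Lambda+\nu\big),\ \ \tilde y_i,\ \ 2\Delta_i+\tilde z_i\Big). \tag{7}$$

*Step 3: the light items.* For each edge $e$, add an item $p_e$ with mass $\nu$ and
$$\beta_e=\Lambda u_e,\qquad h_e=4x_e+\tfrac23\beta_e.$$
Define the linear function
$$\phi_e(q)=\omega(q,p_e)/\nu=h_eq_1-q_2+\beta_e^2q_3-\beta_eq_4 .$$
If the heavy items before $p_e$ sum to $q$, then the pairs formed by $p_e$ and a heavy item contribute $2\nu\phi_e(q)+\text{const}$ to $\Omega$.

Substituting (7), we get
$$\phi_e(Q_i)-\phi_e(Q_{i-1})=6\,[F_e(i)-F_e(i-1)]+O\big(\mathrm{poly}(n)/\Lambda+\nu\big).$$
Thus, for suitable $\Lambda$ and $\nu$, there are numbers $K_e$ such that
$$|\phi_e(Q_i)-K_e-6F_e(i)|\le\frac1{25m}\qquad\text{for all } i.$$
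For large $\Lambda$ we also have $\phi_e(a_i)\ge\beta_e^2/4$ and $\phi_e(b_i)\le-\beta_e^2/4$. Hence $\phi_e\le K_e-5$ at all points of (6) other than the $Q_i$.

Let $L_e=K_e-\phi_e(q)$, where $q$ is the prefix sum at the position of $p_e$. Call $p_e$ *well placed* if $q=Q_i$ for some $i\in e\cap C$. By (5), $|L_e|\le1/(10m)$ if $p_e$ is well placed, and $L_e\ge5$ otherwise.

*Step 4: accounting.* An unsorted order loses at least $2/5$ on pairs of heavy items from different groups. All remaining pairs contribute $O(\nu\,\mathrm{poly}(n,\Lambda))$. So, for small $\nu$, every order within $\nu$ of the maximum is sorted.

Pairs of light items contribute $O(\nu^2\,\mathrm{poly}(n,\Lambda))$. For small $\nu$, every sorted order therefore satisfies
$$\Big|\,\Omega(\pi)-\text{const}+2\nu\Big(|C|+\sum_eL_e\Big)\Big|\le\frac{\nu}{10}. \tag{8}$$
Let $\tau$ be the vertex cover number of $G'$. A minimum cover gives an order with $|C|+\sum_eL_e\le\tau+0.1$. By (8), any order within $\nu$ of the maximum has $|C|+\sum_eL_e\le\tau+0.7$.

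Suppose that $k$ light items in such an order are not well placed. Adding one endpoint of each of their edges to $C$ gives a cover, so $|C|+k\ge\tau$. On the other hand, $|C|+5k-0.1\le\tau+0.7$. Hence $k=0$, and $C$ is a cover of size $\tau$. ∎

**Theorem 1.** *Fix a rational $\theta\ge1/2$ with $\theta\ne1$, a neighborhood of $1$, and a nonempty open interval of loads in $(0,1)$. Restrict the list problem to instances in which every $\theta_i$ equals $\theta$, every $s_i$ lies in that neighborhood, and the load lies in that interval. This problem is strongly NP-hard. It has no fully polynomial approximation scheme unless P = NP. Under ETH it has no algorithm running in time $2^{o(N)}$ times a polynomial in the input size.*

*Proof.* Let $k=(1-\theta)/(1+\theta)$ and $A=2(k-k^3)$. Since $0<|k|<1$, we have $A\neq0$. For small $\xi>0$, turn each item $(\mu,h,\beta)$ of Lemma 1 into an SU with
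$$\rho=\xi^4\mu,\qquad s=e^{2\xi\beta},\qquad w=\mu c,\qquad c=\exp\big(-2k\xi\beta+A\xi^3(h+\beta^3/3)\big).$$
In this proof $O(\cdot)$ hides polynomial factors in $N$ that do not depend on $\xi$.

Expand (1) to first order in the loads, and write primes for the later SU of a pair. Then
$$\Psi(\pi)=\text{const}+\xi^4\sum_{\text{pairs}}\mu\mu'c'(s'+\theta s)+O(\xi^8).$$
The symmetric part of each summand does not depend on the list. Hence
$$\Psi(\pi)=\text{const}+\frac{\xi^4}2\sum_{\text{pairs}}\mu\mu'\big[c'(s'+\theta s)-c(s+\theta s')\big]+O(\xi^8). \tag{9}$$
With $\Delta=\xi(\beta'-\beta)$,
$$\log\frac{s'+\theta s}{s+\theta s'}=2\operatorname{artanh}(k\tanh\Delta)=2k\Delta-\frac A3\Delta^3+O(\xi^5).$$
Add $\log(c'/c)$ and use $(\beta'-\beta)^3=\beta'^3-\beta^3-3\beta\beta'(\beta'-\beta)$. This gives
$$\log\frac{c'(s'+\theta s)}{c(s+\theta s')}=A\xi^3\big[h'-h+\beta\beta'(\beta'-\beta)\big]+O(\xi^5).$$
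Since $c(s+\theta s')=1+\theta+O(\xi)$, equations (4) and (9) yield
$$\Psi(\pi)=\text{const}+\frac{(1+\theta)A}{2}\,\xi^7\,\Omega(\pi)+O(\xi^8). \tag{10}$$
Rounding each $s$ and $c$ to a multiple of $\xi^4$ changes the bracket in (9) by $O(\xi^4)$, so (10) remains valid.

Take $1/\xi$ to be an integer, polynomial in $N$, so large that the error in (10) corresponds to at most $\nu/10$ in $\Omega$. All input numbers then have polynomially bounded numerators and denominators, and all $s_i$ are as close to $1$ as required. An optimal list, reversed if $A>0$, is within $\nu/5$ of $\max\Omega$. By Lemma 1 it yields a minimum vertex cover. Since $\min\Psi$ is polynomially bounded, so does any list within a suitable factor $1+1/\mathrm{poly}(N)$ of optimal.

The load of these SUs is arbitrarily small. To reach the prescribed interval, add one SU with weight zero, $s=1$ and a suitable fixed rate. Moving it to the end of a list never increases $\Psi$, and there it does not affect the other SUs.

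Finally, $N=O(|V(G)|+|E(G)|)$. Under ETH, vertex cover has no $2^{o(|V|+|E|)}$-time algorithm [14]. ∎

Theorem 1 applies with $\theta=1/2$. Thus the exponential search cannot be avoided even with equal packets, no fading, fixed powers and light traffic. Small differences between the SUs' rates are enough. The hardness also extends to the delay constraints in (2).

**Corollary 1.** *For the instances of Theorem 1, deciding whether some frame-based policy meets given targets $d_1,\dots,d_N$ is NP-hard under polynomial-time Turing reductions.*

*Proof.* Let $\bar W$ bound all delays of all lists. The attainable target vectors in $[0,\bar W+2]^N$ form a convex body that contains the unit ball centered at $(\bar W+1,\dots,\bar W+1)$. A linear function can be minimized over such a body, to any number of bits, in polynomial time from a membership oracle [15, Sec. 4.3]. We therefore obtain $\min\Psi$ to any required precision. Compare it with $\Psi$ at the list corresponding to the cover by all vertices. By (8) and (10), the difference determines $\tau$. ∎

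### B. Users with a Common Service Law

We next show that hardness, in the ordinary sense, persists when the SUs differ only in their arrival rates and weights. The use of nested pairs of almost equal lengths below follows reductions such as that of [9].

**Lemma 2.** *Rods of positive rational lengths $q_j$ are laid end to end so that they fill an interval centered at $0$. Let $x_j$ be the midpoint of rod $j$. Finding an order that maximizes $\Theta=\sum_jq_j^2x_j^2$ is NP-hard.*

*Proof.* Let $\alpha_1,\dots,\alpha_n$ be an instance of PARTITION. Put $K=3n$, $\ell_i=K+1-i$ and $c_i=(2\ell_i-1)^2$ for $1\le i\le K$. By scaling, assume that every $\alpha_g$ is divisible by every $c_i$.

*Step 1: a signing problem.* We choose positive integers $a_i$ for which minimizing
$$T(\xi)=\sum_{i=1}^Kc_iD_i^2,\qquad D_i=\sum_{l\le i}\xi_la_l,\qquad \xi\in\{\pm1\}^K,$$
solves the instance. For $g=1,\dots,n$, write $c'=c_{3g-2}$, $c''=c_{3g-1}$ and $C_g=\sum_{i\ge3g}c_i$. For a large integer $H$, set
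$$u_g=Hc'',\qquad v_g=Hc'+\frac{(C_g-1)\alpha_g}{c''},\qquad (a_{3g-2},a_{3g-1},a_{3g})=(u_g,\ u_g+v_g,\ v_g+\alpha_g).$$
Call $\xi$ *good* if its $g$th triple equals $y_g(1,-1,1)$ for every $g$, where $y_g=\pm1$.

The function $T$ is quadratic in $H$. Its leading coefficient is an integer, obtained by setting $H=1$ and all $\alpha_g=0$. In that case $|D_{3g-2}-D_{3g-1}|=c'+c''$, so
$$c'D_{3g-2}^2+c''D_{3g-1}^2+c_{3g}D_{3g}^2\ge c'c''(c'+c'').$$
Equality holds exactly when the three partial sums are $\pm(c'',-c',0)$. It holds for all $g$ exactly when $\xi$ is good. Hence, for some $H$ of polynomial bit length, every minimizer of $T$ is good.

For good $\xi$, let $E_g=\sum_{l\le g}y_l\alpha_l$. The partial sums in triple $g$ are $E_{g-1}+y_gu_g$, $E_{g-1}-y_gv_g$ and $E_g$. Since $c'u_g-c''v_g=(1-C_g)\alpha_g$,
$$T=\text{const}+\sum_g(1-C_g)\,2y_g\alpha_gE_{g-1}+\sum_gC_g(E_g^2-E_{g-1}^2).$$
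Substituting $2y_g\alpha_gE_{g-1}=E_g^2-E_{g-1}^2-\alpha_g^2$ gives $T=\text{const}+E_n^2$. So a minimizer of $T$ decides PARTITION.

*Step 2: the rods.* Let $e_i=\varepsilon a_i$, with $\varepsilon>0$ small. Pair $i$ consists of two rods of lengths $\ell_i\pm e_i$. Let $U_i$ be the set covered by pairs $i+1,\dots,K$. Let $U_i'$ be $U_i$ together with the shorter rod of pair $i$. Their measures are $\ell_i(\ell_i-1)$ and $\ell_i^2-e_i$.

Define $J(U)=\int_Ut^2\,dt-|U|^3/12$. This is nonnegative, and it vanishes only for an interval centered at $0$. For an interval centered at $z$ it equals $|U|z^2$. Since $q_jx_j^2=\int_{\text{rod }j}t^2dt-q_j^3/12$, summation by parts in decreasing order of length gives $\Theta=\text{const}-Z$, where
$$Z=\sum_{i\le K}2e_iJ(U_i')+\sum_{i<K}(1-e_i-e_{i+1})J(U_i).$$

Call an order *nested* if, for every $i$, the set $U_{i-1}$ is an interval whose two end rods form pair $i$. At $\varepsilon=0$ all endpoints are integers. Then $Z=0$ for nested orders and $Z\ge1/3$ for all others. For each order, $Z$ is a polynomial in $\varepsilon$ of degree at most four, with coefficients bounded by a polynomial in $K$ and $\max_ia_i$. Hence, for small $\varepsilon$, every minimizer of $Z$ is nested.

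In a nested order, put $\xi_i=1$ if the longer rod of pair $i$ is on the left, and $\xi_i=-1$ otherwise. Then $U_i$ has center $\varepsilon D_i$, and $U_i'$ has center $\varepsilon D_{i-1}+\xi_i(\ell_i+e_i)/2$. Therefore
$$Z=\text{const}+\varepsilon^2\sum_i\big[2\ell_i^3\xi_ia_iD_{i-1}+\ell_i(\ell_i-1)D_i^2\big]+O(\varepsilon^3),$$
with a polynomial bound of the same kind in the error term. Now use
$$2\xi_ia_iD_{i-1}=D_i^2-D_{i-1}^2-a_i^2,\qquad \ell^3-(\ell-1)^3+\ell(\ell-1)=(2\ell-1)^2.$$
We obtain $Z=\text{const}+\varepsilon^2T(\xi)+O(\varepsilon^3)$. Since $T$ is integer valued, some $\varepsilon$ of polynomial bit length makes every maximizer of $\Theta$ minimize $T$. ∎

**Theorem 2.** *Consider the list problem with service laws drawn from a given family. If every law in the family has coefficient of variation one, the $c\mu$ rule is optimal. Otherwise the problem is NP-hard, even when all SUs have the same law and the load is restricted to any fixed nonempty open interval in $(0,1)$.*

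*Proof.* The first part is classical. If $r_i=\rho_is_i$ for all $i$, then (1) telescopes to
$$\sum_{l\le j}\rho_{\pi_l}W_{\pi_l}=R_j/v_j.$$
So exchanging two adjacent SUs preserves the sum of their values $\rho_iW_i$. It lowers the delay of the promoted SU and leaves all other delays unchanged. Hence sorting by $w_i/\rho_i$ is optimal.

For the second part, give every SU a law with mean $s$ and $\theta\ne1$. Suppose an SU has load $p$ and the SUs ahead of it have load $x-p/2$. By (1), its delay is $s\Gamma(x,p)$, where
$$\Gamma(x,p)=\frac{1-\theta}{1-x+p/2}+\frac{\theta}{(1-x)^2-p^2/4}.$$
Let $b(x)=(1-\theta)(1-x)+2\theta$, which is positive on $[0,1]$. At $p=0$ we have
$$\Gamma_x=\frac{b(x)}{(1-x)^3},\qquad \frac{\Gamma_{xp}}{\Gamma_x}=-\frac{1-\theta}{b(x)}.$$
Fix a rational $t$ in the load interval. Taylor's theorem gives
$$\frac{\Gamma(t+y,p)-\Gamma(t,p)}{\Gamma_x(t,p)}=y+(A_0-A_1p)y^2+A_2y^3+O\big((|y|+p)^4\big),$$
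with rational constants $A_0,A_1,A_2$. Since $\partial_p(\Gamma_{xx}/\Gamma_x)=\partial_x(\Gamma_{xp}/\Gamma_x)$,
$$A_1=\frac{(1-\theta)^2}{2b(t)^2}>0.$$

Take an instance of Lemma 2, scaled to integer lengths with sum $Q$. For small $\eta>0$, let
$$\rho_j=\eta q_j,\qquad w_j=\frac{\rho_j\,(1+A_2\rho_j^2/4)}{s\,\Gamma_x(t,\rho_j)}.$$
Add $\mathrm{SU}_0$ with load $t-\eta Q/2$, so that the total load is $t+\eta Q/2$. All delays are bounded by a constant. The delay of $\mathrm{SU}_0$ rises by at least $s\eta$ if it is not first. A weight $w_0$ of polynomial bit length therefore forces it to be first.

The midpoint of the load interval of $\mathrm{SU}_j$ is then $t+\eta x_j$, and
$$\Psi=\text{const}+\eta^2\sum_jq_jx_j+A_0\eta^3\sum_jq_jx_j^2+A_2\eta^4\sum_j\Big(q_jx_j^3+\frac{q_j^3x_j}4\Big)-A_1\eta^4\Theta+O(\eta^5Q^5).$$
Up to constants, the first three sums are the integrals of $y$, $y^2$ and $y^3$ over $[-Q/2,Q/2]$. They do not depend on the order. Since $4\Theta$ is an integer, taking $\eta$ to be a small constant multiple of $Q^{-5}$ makes every optimal list maximize $\Theta$. ∎

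Theorem 2 shows that, unless P = NP, no polynomial-time rule can replace the $c\mu$ rule on any larger family of service laws.

## IV. Proposed Policy

We now restore power control. Fix rational $\epsilon,\delta\in(0,1)$, and let
$$\kappa=\frac{\max\ \mathbb E[S^2]/\mathbb E[S]}{\delta\ \min\mathbb E[S]},$$
where the extrema range over all SUs and power levels. Choose the time unit so that $\min\mathbb E[S]=1$. Then $\kappa\ge1/\delta$, and $R_j\le\kappa\delta/2$ for every decision. Assume $N\ge2$, and set
$$\eta=\epsilon/24,\qquad B=1+\lfloor\log_{1+\eta}(2\kappa^2)\rfloor=O\big(\epsilon^{-1}\log(2\kappa)\big).$$

### A. Priority Blocks

An *assignment* gives each SU a power level and a block in $\{1,\dots,B\}$. It defines a decision by listing the blocks in order, with ties broken by SU index. For each block $b$, consider two sums:

- $z_b$, the sum of $\rho_i$ over the blocks after $b$;
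- $z_b'$, the sum of $r_i$ over the blocks up to and including $b$.

We estimate these $2B$ sums by rounding along a balanced binary tree, a device used in knapsack approximation schemes (see, e.g., [16]). The tree has the SUs as leaves and depth $H=\lceil\log_2N\rceil$. Let $x_0=\eta\delta/N$ and $\gamma=1+\eta/(2H+2)$.

At a leaf, round the SU's contribution to each sum down to the grid $\{0\}\cup\{x_0\gamma^k:k\ge0\}$. At an internal node, add the children's vectors and round down again. Only the leaves incur additive errors, and $\gamma^{H+1}\le1+\eta$. So each sum $z$ and its estimate $\hat z$ at the root satisfy
$$\hat z\le z\le(1+\eta)\hat z+\eta\delta. \tag{11}$$

Separately, round each $\rho_i$ up to a multiple of $x_0$ and add these values exactly. The total $\hat\sigma$ satisfies $\sigma\le\hat\sigma\le\sigma+\eta\delta$. The *signature* of a node consists of its $2B$ estimates and its rounded load. An assignment is *admissible* if $\hat\sigma\le1-(1-\eta)\delta$.

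For an admissible assignment, and for $\mathrm{SU}_i$ in block $b$, define
$$\hat V_b=1-\hat\sigma+\hat z_b,\qquad \hat R_b=(1+\eta)\hat z_b'+\eta\delta,\qquad \hat W_i=\frac{s_i}{\hat V_b+\rho_i}+\frac{\hat R_b}{(\hat V_b+\rho_i)\hat V_b}.$$

**Lemma 3.**

*(a) Every admissible assignment has load below one and satisfies $W_i\le\hat W_i$ for all $i$.*

*(b) For every decision $D$ of load at most $1-\delta$, some admissible assignment has the same powers and satisfies $\hat W_i\le(1+\epsilon)W_i(D)$ for all $i$.*

*(c) For any weights, $\sum_iw_i\hat W_i+XI$ can be minimized exactly over the admissible assignments in $B^{O(B)}MN^5$ arithmetic operations.*

*Proof.* Let $V_b=1-\sigma+z_b$ be the spare capacity after block $b$. Using (11) and $\hat V_b\ge(1-\eta)\delta$, we get
$$\hat V_b\le V_b\le(1+4\eta)\hat V_b,\qquad z_b'\le\hat R_b\le(1+\eta)z_b'+\eta\delta. \tag{12}$$

(a) The load is at most $\hat\sigma<1$. If $\mathrm{SU}_i$ has position $j$ and block $b$, then $v_j\ge\hat V_b$, $v_{j-1}\ge\hat V_b+\rho_i$ and $R_j\le\hat R_b$. Substitute these bounds in (1).

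(b) Along the list of $D$, the quantity $\Phi_j=(R_j+\delta)/(\delta v_j)$ increases and stays in $[1,2\kappa^2]$. Put the SU in position $j$ into block $1+\lfloor\log_{1+\eta}\Phi_j\rfloor$, and keep its power. This assignment is admissible.

Suppose $\mathrm{SU}_i$ has position $j$ in $D$ and block $b$. Compare it with the last SU of its block in $D$. Both $R_j+\delta$ and $1/v_j$ increase along the list, and their product grows by at most a factor $1+\eta$ within a block. Hence
$$\frac{v_j}{1+\eta}\le V_b\le v_j,\qquad z_b'\le(1+\eta)R_j+\eta\delta .$$
Since $s_iv_j\ge\delta$, it follows from (12) that
$$s_i\hat V_b+\hat R_b\le(1+\eta)^2(s_iv_j+R_j).$$
Also, $\hat V_b$ and $\hat V_b+\rho_i$ are at least $v_j$ and $v_{j-1}$, respectively, divided by $(1+\eta)(1+4\eta)$. Therefore
$$\frac{\hat W_i}{W_i(D)}\le(1+\eta)^4(1+4\eta)^2\le e^{12\eta}\le1+\epsilon .$$

(c) Discard all signatures whose rounded load exceeds one. The relevant part of the grid then has $O(B^2\log^2N)$ points. The rounded load takes $O(N/(\eta\delta))$ values. So the number of signatures is
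$$Z\le B^{O(B)}N(\log N)^{4B}.$$

Fix an admissible root signature. Then $\hat V_b$ and $\hat R_b$ are fixed, and the objective is a sum of terms that each depend on one SU's block and power. For each node and signature, store the least cost of an assignment of that subtree with that signature. A leaf has at most $MB$ choices. An internal node is computed from at most $Z^2$ pairs of child signatures. Read off the entry for the chosen signature at the root.

Repeating this for all root signatures takes $\mathrm{poly}(B)\,MNZ^3$ operations. The inequality $(\ln N)^k\le k!\,N$ gives the stated bound. ∎

### B. The Policy and Its Guarantee

**Block-priority policy:**

1. The BS solves (2) over mixtures of admissible assignments, with $\hat W_i$ in place of $W_i$ and $(1+\epsilon)d_i$ in place of $d_i$.
2. At the start of each frame, it draws an assignment $D$ with probability proportional to $p_D(1-\sigma(D))$.
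3. During the frame, it serves the SUs by the list and powers of $D$.

**Theorem 3.** *Suppose that (2) is feasible using decisions of load at most $1-\delta$, and let $W^*$ be the least sum delay of such a solution. The block-priority policy mixes at most $N+2$ decisions, and its long-run averages satisfy*
$$\bar I\le I_{\rm avg},\qquad \bar W_i\le(1+\epsilon)d_i\ \ \forall i,\qquad \sum_i\bar W_i\le(1+\epsilon)W^* .$$
*It can be computed in time $B^{O(B)}$ times a fixed polynomial in the input size, where $B=O(\epsilon^{-1}\log(2\kappa))$.*

*Proof.* Replace each decision of an optimal solution by the assignment from Lemma 3(b). The powers do not change, so neither does the interference. Hence the linear program in Step 1 is feasible and has value at most $(1+\epsilon)W^*$. By Lemma 3(a), the true delays of its solution are at most the estimated delays. This proves the three inequalities.

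Apart from nonnegativity, the program has $N+2$ constraints. Separation for its dual is the minimization in Lemma 3(c). All numbers involved have bit length polynomial in $B$ and the input size. By the equivalence of separation and optimization [15, Ch. 6], an optimal basic solution is found with polynomially many calls to that minimization. A basic solution has at most $N+2$ positive entries. ∎

Theorem 3 needs no light-traffic assumption. For fixed $\kappa$, its running time is $2^{O(\epsilon^{-1}\log(2/\epsilon))}$ times a polynomial, and Lemma 3 gives the same guarantee for the list problem. The instances of Theorem 1 have bounded $\kappa$. So, for the list problem, the dependence on $1/\epsilon$ cannot be made polynomial unless P = NP.

## V. Conclusion

We studied the choice of preemptive priority lists and powers in a cognitive uplink with M/G/1 delays. At fixed powers, the $c\mu$ rule finds the best list when all coefficients of variation equal one, and any other service law makes the problem NP-hard. With unequal rescalings of such a law the problem is strongly NP-hard, and under ETH it requires exponential time. Allowing a factor $1+\epsilon$ in delay removes the exponential dependence on the number of SUs, even with power control and an exact interference budget.

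The guarantee is relative to frame-based policies. It does not cover policies that adapt the list or the power levels within a frame. It remains open whether the dependence on $\kappa$ in Theorem 3 can be removed, and whether the case of a common service law is strongly NP-hard.
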